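\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\fk}[1]{\mathfrak{#1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\sq}{\hfill$\square$}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Linearisation in the Equivariant Filter on Compact Lie Groups: A Lower Bound and Its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
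\maketitle

\begin{abstract}
The Equivariant Filter (EqF) applies to every kinematic system on a Lie group, and its noise-free, uncorrected error dynamics are known to be exactly linear in logarithmic coordinates when the system is group affine.
This paper asks whether other error coordinates can extend exactness to other systems, with the observer state kept on the same group.
On a compact connected simple group, such as $\SO(3)$, they cannot: every system that is not group affine has a quadratic error term bounded below independently of the coordinates.
On $\SO(3)\times\SO(3)$ we construct an equivariant system whose error dynamics are exactly linear although it is not group affine for any Lie group structure on that manifold.
We determine the compact Lie algebras for which exactness forces the group affine property on all associated compact connected groups, leaving undecided only finitely many non-simple algebras with an exceptional factor.
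\end{abstract}

\section{Introduction}

Kalman filtering on Lie groups rests on linearising the dynamics of a group valued error.
Barrau and Bonnabel \cite{BB} showed that for \emph{group affine} systems nothing is lost in this step: in the absence of noise and correction, the logarithm of the error satisfies a linear differential equation.
Mahony and Trumpf \cite{MT} embedded an arbitrary kinematic system on a Lie group into an equivariant one and used the embedding to define the Equivariant Filter (EqF) without the group affine hypothesis.
The linearisation then has a quadratic remainder in general, and van Goor, Hamel and Mahony \cite{GHM} suggested choosing the error coordinates so as to minimise it.

The known characterisations of group affine systems concern state independence of the error dynamics, cf.\ \cite{BB}, or weak invariance, cf.\ \cite{WG}.
Systems that admit a stationary error on a possibly larger observer space are characterised in \cite{GM}.
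These results do not decide whether the EqF can be exact for more systems, since its linear error model is allowed to depend on the observer state.

The question turns out to be one about the symmetries of invariant affine connections.
Ochiai and Takahashi \cite{OT} proved that, for an invariant Riemannian metric on a compact simple group, the identity component of the isometry group is generated by left and right translations.
Ozeki \cite{Oz} analysed the non-simple case.
Compactness of the identity component was proved for invariant pseudo-Riemannian metrics on compact simple groups by Zhu, Chen and Liang \cite{ZCL}, and for the affine group of the canonical connection of a compact normal homogeneous space by Reggiani \cite{Re}.
The connection defined by a choice of error coordinates need not preserve any metric or volume form, and we know of no earlier result that covers all such connections.

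In this paper we work on compact connected groups and keep the architecture of \cite{MT}, in which the observer state lies in the state group itself.
We call a group \emph{rigid} if only group affine systems have exactly linear uncorrected error dynamics in some error coordinates.
The paper makes three contributions:
\begin{itemize}
\item We prove that compact connected simple groups are rigid, and that a system on such a group that is not group affine has a quadratic error term bounded below uniformly over all error coordinates. This extends the theorem of Ochiai and Takahashi from metrics to arbitrary invariant connections.

\item We give an explicit equivariant system with $19$ inputs on $\SO(3)\times\SO(3)$ whose uncorrected error dynamics are exactly linear in suitable coordinates, and which no change of group law makes group affine.

\item We show that all compact connected groups with a given Lie algebra are rigid if and only if no factor of the algebra embeds in another and no simple factor has a nontrivial real representation of dimension at most the rank of the remaining factors. Sufficiency is proved for all but finitely many algebras, each of them non-simple with an exceptional factor.
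\end{itemize}

We first identify the quadratic term with the Lie derivative of a connection, and show that a system can be made exact precisely when its equivariant input extension preserves a connection (Theorem~\ref{th:exact} in Section~\ref{sec:exact}).
In Section~\ref{sec:rigid} we study the Lie algebra of vector fields that preserve an invariant connection and obtain rigidity (Theorem~\ref{th:rigid}) and the lower bound (Corollary~\ref{cor:bound}).
Section~\ref{sec:nonrigid} contains the example (Theorem~\ref{th:example}) and the classification (Theorem~\ref{th:class}).

\section{Preliminaries}\label{sec:prelim}

Throughout, $\G$ is a compact connected matrix Lie group of dimension $n\geq1$ with Lie algebra $\g$.
The algebra $\g$ is a direct sum of simple ideals and one dimensional central ideals, all of which we call \emph{factors}.
We say that $\g$ is \emph{nested} if some factor is isomorphic to a subalgebra of another factor.
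If $\g$ is not nested then it is either one dimensional or semisimple.
The group $\G$ is called simple if $\g$ is simple.

Let $\fk X(\G)$ be the Lie algebra of smooth vector fields on $\G$, and let
\[
\fk L=\{X\mapsto X\Lambda \mid \Lambda\in\g\},\qquad
\fk R=\{X\mapsto \Lambda X \mid \Lambda\in\g\}
\]
be the left and right invariant vector fields.
We write $L_A$ and $R_A$ for left and right translation, and $\td_\star R_AF(X)=F(XA^{-1})A$ for the action of $R_A$ on vector fields.
The flows of $\fk L$ are right translations.
Hence $\fk R$ is the centraliser of $\fk L$ in $\fk X(\G)$, and a finite dimensional subspace that is stable under $\ad\fk L$ is stable under $\td_\star R$.

A vector field $F$ is \emph{group affine} if
\begin{equation}\label{eq:GA}
F(AB)=F(A)B+AF(B)-AF(I)B\qquad\text{for all }A,B\in\G .
\end{equation}
On a compact group this condition takes a familiar form.

\begin{lemma}\label{lem:GA}
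A vector field on $\G$ is group affine if and only if it lies in $\fk L+\fk R$. \sq
\end{lemma}

\begin{proof}
Elements of $\fk L$ and $\fk R$ satisfy \eqref{eq:GA} by substitution.
Conversely, multiply \eqref{eq:GA} on the right by $B^{-1}$ and integrate over $B$ with respect to normalised Haar measure.
With $\Lambda=\int F(B)B^{-1}\td B$ this gives $F(A)=\Lambda A+A(F(I)-\Lambda)$.
\end{proof}

By a \emph{connection} we mean a torsion free affine connection on $\G$.
It is \emph{invariant} if every right translation preserves it.
The connections form an affine space, so they can be averaged over a compact group, and the invariant connections form a finite dimensional affine subspace.
A vector field $F$ is \emph{affine} for $\nabla$ if its flow preserves $\nabla$, that is, if the tensor field $\mathcal L_F\nabla$ vanishes.
The affine vector fields form a Lie algebra $\aff(\nabla)$ of dimension at most $n+n^2$, and their flows map geodesics to geodesics, cf.\ \cite[Ch.~VI]{KN}.

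We use the standard structure theory of real Lie algebras, cf.\ \cite{Kn}, and the following published results.
\begin{itemize}
\item[(F1)] If a compact Lie algebra $\fk k$ is the vector space direct sum of subalgebras $\fk k_1$ and $\fk k_2$, then it is a direct sum of ideals $\fk b_1\oplus\fk b_2$ such that the projection onto $\fk b_j$ restricts to an isomorphism $\fk k_j\to\fk b_j$ for $j=1,2$ \cite{Oz,Ko}.
\item[(F2)] Every automorphism of a compact simple Lie algebra fixes a nonzero vector \cite{BM}.
\item[(F3)] The least codimension of a proper subalgebra is $a-1$ for $\fk{so}(a)$ ($a=3$ or $a\geq5$), $2b-2$ for $\fk{su}(b)$ ($b=3$ or $b\geq5$), and $4c-4$ for $\fk{sp}(c)$ ($c\geq3$) \cite{Ma}.
\end{itemize}
The list in (F3) contains each classical compact simple Lie algebra exactly once.

\section{Problem formulation}\label{sec:problem}

A kinematic system is a linear map $\mathcal F\colon V\to\fk X(\G)$, $v\mapsto\mathcal F_v$, with trajectories $\dot X=\mathcal F_{v(t)}(X)$.
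It is group affine if every $\mathcal F_v$ is.
Its \emph{equivariant input extension} is the span of the vector fields $\td_\star R_A\mathcal F_v$, and it is \emph{equivariant} if this span equals the image of $\mathcal F$, cf.\ \cite{MT}.

The EqF has state $\hat X\in\G$ and error $E=X\hat X^{-1}$.
Its Riccati equation is built from the error dynamics with the correction term set to zero.
For $F=\mathcal F_v$ these are
\begin{equation}\label{eq:error}
\dot E=\bigl(F(E\hat X)-EF(\hat X)\bigr)\hat X^{-1}.
\end{equation}
An \emph{error chart} is a diffeomorphism $\vartheta$ from a neighbourhood of $I\in\G$ onto a neighbourhood of $0\in\g$ such that $\vartheta(I)=0$ and the differential at $I$ is the identity.
In the coordinates $\ep=\vartheta(E)$, equation \eqref{eq:error} becomes
\begin{equation}\label{eq:taylor}
\dot\ep=f^\vartheta_F(\ep,\hat X)=A_F(\hat X)\ep+\tfrac12Q^\vartheta_F(\hat X)(\ep,\ep)+O(|\ep|^3),
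\end{equation}
with $Q^\vartheta_F(\hat X)$ symmetric and bilinear.
The EqF retains only the first term.

\begin{definition}\textbf{(Exact System)}
A kinematic system is \emph{exact in the chart} $\vartheta$ if $f^\vartheta_F(\ep,\hat X)=A_F(\hat X)\ep$ for all $F=\mathcal F_v$, all $\hat X\in\G$ and all $\ep$ in the range of $\vartheta$.
It is \emph{exact} if it is exact in some error chart. \sq
\end{definition}

A linear change of $\ep$ does not affect exactness, so we will not normalise the differential of $\vartheta$ in examples.
Group affine systems are exact in the chart $\vartheta=\log$, cf.\ \cite{BB}.
We are interested in the converse.

\begin{definition}\textbf{(Rigid Group)}
The group $\G$ is \emph{rigid} if every exact kinematic system on $\G$ is group affine. \sq
\end{definition}

\section{Exact Systems}\label{sec:exact}

In this section we express exactness in terms of connections.
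An error chart gives a chart $\vartheta_Y=\vartheta\circ R_{Y^{-1}}$ centred at each $Y\in\G$.
Let $\nabla^\vartheta$ be the invariant connection whose Christoffel symbols at $Y$ vanish in the chart $\vartheta_Y$, for every $Y$.
The next lemma is a version of the principle that the second order error of an intrinsic filter is the second fundamental form of the flow, cf.\ \cite{Da}; see also \cite{GGM} for filters built from a connection.

\begin{lemma}\label{lem:Q}
If $T_Y\G$ is identified with $\g$ by right translation, then $Q^\vartheta_F(Y)=(\mathcal L_F\nabla^\vartheta)(Y)$. \sq
\end{lemma}

\begin{proof}
Let $\phi_t$ be the flow of $F$ and put
\begin{equation}\label{eq:chi}
\chi_t=\vartheta_{\phi_t(Y)}\circ\phi_t\circ\vartheta_Y^{-1}.
\end{equation}
Then $\chi_0$ is the identity, $\chi_t(0)=0$, and $\partial_t\chi_t|_{t=0}=f^\vartheta_F(\cdot,Y)$.
By the transformation rule for Christoffel symbols, the symbols of $\phi_t^*\nabla^\vartheta$ at $Y$ in the chart $\vartheta_Y$ are $\mathrm D\chi_t(0)^{-1}\mathrm D^2\chi_t(0)$.
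Differentiate at $t=0$ and use $\mathrm D^2\chi_0=0$.
\end{proof}

\begin{theorem}\label{th:exact}
For a kinematic system $\mathcal F$ on $\G$ the following are equivalent.
\begin{enumerate}
\item[(i)] The system is exact.
\item[(ii)] There is an error chart $\vartheta$ with $Q^\vartheta_{\mathcal F_v}\equiv0$ for all $v$.
\item[(iii)] There is an invariant connection for which every $\mathcal F_v$ is affine.
\item[(iv)] There is a connection for which every vector field of the equivariant input extension is affine. \sq
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:Q}.
Assume (iii), and let $\vartheta^{-1}$ be the geodesic exponential map at $I$, restricted to a small ball.
By invariance, each $\vartheta_Y$ is a normal chart.
Since $\phi_t$ maps geodesics to geodesics, the map \eqref{eq:chi} is linear.
Its time derivative is then also linear, which proves (i).

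For an invariant connection, $\aff(\nabla)$ is stable under $\td_\star R$, so (iii) implies (iv).
If $\nabla$ is as in (iv), then each $\mathcal F_v$ is affine for every $R_A^*\nabla$.
It is therefore affine for the invariant connection $\int R_A^*\nabla\,\td A$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:Q} applies to any smooth family of charts $\vartheta_Y$ centred at $Y$, as used by a general extended Kalman filter, although the resulting connection need not be invariant.
By (iv), if any such family removes the quadratic term of an equivariant system, then the system is already exact for the EqF. \sq
\end{remark}

\section{Rigid Groups}\label{sec:rigid}

In this section we give a sufficient condition for rigidity.
Let $\g=\g_1\oplus\dots\oplus\g_k$ be semisimple with simple factors $\g_i$.
Put
\[
r_i=\rank\g-\rank\g_i,
\]
and let $m_i$ be the least codimension of a proper subalgebra of $\g_i$.

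Call an invariant connection \emph{maximal} if its algebra of affine vector fields is not properly contained in that of another invariant connection.
By the dimension bound, the algebra of any invariant connection is contained in that of a maximal one.
For the five lemmas below we fix a maximal connection $\nabla$ and write
\[
\h=\aff(\nabla),\qquad \s_X=\{F\in\h\mid F(X)=0\},\qquad \fk t=\text{centre of }\h .
\]
For every $X$ we have $\h=\fk L\oplus\s_X$ as vector spaces.
Since $\fk t$ commutes with $\fk L$, it has the form $\fk t=\{X\mapsto ZX\mid Z\in\fk t_0\}$ for an abelian subalgebra $\fk t_0\subset\g$.

\begin{lemma}\label{lem:normaliser}
The normaliser of $\s_X$ in $\h$ is $\s_X\oplus\fk t$. \sq
\end{lemma}

\begin{proof}
Let $\mathbf C$ be the closed subgroup of all $A\in\G$ such that $L_A$ preserves every vector field in $\h$.
The average of $L_A^*\nabla$ over $\mathbf C$ is an invariant connection that is preserved both by $\h$ and by these left translations.
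By maximality, every right invariant vector field that commutes with $\h$ lies in $\h$, and hence in $\fk t$.

Let $F\in\h$ normalise $\s_X$, and choose $Z\in\fk R$ with $Z(X)=F(X)$.
For $K\in\s_X$ the value $[K,Z](X)$ depends on $Z$ only through $Z(X)$, so $[K,Z](X)=[K,F](X)=0$.
Since also $[\fk L,Z]=0$, all of $[\h,Z]$ vanishes at $X$.
This space is stable under $\td_\star R$, so it is zero.
Thus $Z\in\fk t$ and $F-Z\in\s_X$.
The opposite inclusion is clear.
\end{proof}

The next lemma uses the real form of Borel's fixed point argument, cf.\ \cite{Vi}.

\begin{lemma}\label{lem:fixed}
Let $\fk b\subset\h$ be a solvable subalgebra such that $\ad F$ has real spectrum on $\h$ for all $F\in\fk b$.
Then $\fk b\subset\s_X\oplus\fk t$ for some $X\in\G$. \sq
\end{lemma}

\begin{proof}
The set $\Sigma=\{\s_X\mid X\in\G\}$ is a compact subset of a Grassmannian of $\h$, and hence of the projective space of an exterior power of $\h$.
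It is preserved by $e^{t\ad F}$ for all $F\in\h$, because this map is induced by the flow of $F$.

If an operator $B$ has real spectrum and $p\neq0$, then $e^{tB}p$ is a finite sum of terms $t^je^{\lambda t}p_{j,\lambda}$.
The line through $e^{tB}p$ therefore converges as $t\to\infty$, and the limit is fixed by every $e^{tB}$.

We show by induction on $\dim\fk b$ that $\fk b$ fixes a point of $\Sigma$.
Write $\fk b=\fk b'+\R F$ with $\fk b'$ an ideal of codimension one.
The fixed set of $\fk b'$ in $\Sigma$ is nonempty, compact and preserved by $e^{t\ad F}$, so it contains a point fixed by $\fk b$.
Thus $\fk b$ normalises some $\s_X$, and Lemma~\ref{lem:normaliser} applies.
\end{proof}

We apply this first to the nilradical of $\h$.

\begin{lemma}\label{lem:reductive}
If $r_i\leq m_i$ for all $i$, then $\h$ is the direct sum of $\fk t$ and a semisimple ideal. \sq
\end{lemma}

\begin{proof}
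Let $\fk u$ be the nilradical of $\h$.
By Lemma~\ref{lem:fixed}, $\fk u\subset\s_X\oplus\fk t$ for one $X$, and hence for all $X$ because $\fk u$ is stable under $\td_\star R$.
Each element of $\fk u$ therefore has the form $X\mapsto u(X)X$ for a smooth function $u\colon\G\to\fk t_0$.
Let $U$ be the finite dimensional space of these functions.
The group $\G$ acts on $U$ by $(A\cdot u)(X)=u(XA)$, and we fix an invariant inner product.
Define
\[
\pi\colon U\to\fk t_0,\quad \pi(u)=u(I),\qquad W=(\ker\pi)^\perp ,
\]
so that $\dim W\leq\dim\fk t_0$.
We claim that
\begin{equation}\label{eq:star}
w\in W,\quad\Lambda\in\g,\quad\Lambda\cdot w\perp W\qquad\Longrightarrow\qquad\Lambda\cdot w=0 .
\end{equation}

To see this, consider the affine vector field $X\mapsto(w(X)-w(I))X$.
It vanishes at $I$, and its derivative there in the direction $\Lambda$ is $\pi(\Lambda\cdot w)=0$.
Its flow thus fixes $I$ and $\Lambda$, and so fixes each point of the geodesic $\gamma$ with $\gamma(0)=I$ and $\dot\gamma(0)=\Lambda$.
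It follows that $w(\gamma(t))=w(I)$, that is, $\gamma(t)\cdot w-w\perp W$.
Since $w\in W$ and $|\gamma(t)\cdot w|=|w|$, this forces $\gamma(t)\cdot w=w$.
Differentiating proves \eqref{eq:star}.

Let $\g_W=\{\Lambda\in\g\mid\Lambda\cdot W=0\}$.
For $\Lambda\in\g_W$, $\Lambda'\in\g$ and $w,w'\in W$ we have
\[
\langle[\Lambda,\Lambda']\cdot w,w'\rangle=\langle\Lambda\cdot\Lambda'\cdot w,w'\rangle=-\langle\Lambda'\cdot w,\Lambda\cdot w'\rangle=0 .
\]
By \eqref{eq:star}, $\g_W$ is an ideal.
Next, the vector field $u(X)X$ commutes with $\fk t$, and $\fk t_0$ is abelian, so $u(e^{tZ})=u(I)$ for all $Z\in\fk t_0$ and $u\in U$.
Hence $Z\cdot U\subset\ker\pi$, and \eqref{eq:star} gives $\fk t_0\subset\g_W$.

Suppose that $\g_i\cdot w\neq0$ for some $i$ and some $w\in W$.
Then the ideal $\g_W$ lies in the sum of the other factors, so $\dim W\leq\dim\fk t_0\leq r_i$.
The annihilator of $w$ in $\g_i$ is a proper subalgebra, so $\dim(\g_i\cdot w)\geq m_i$.
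By \eqref{eq:star}, orthogonal projection onto $W$ maps $\g_i\cdot w$ injectively into $W\cap w^\perp$.
This yields $m_i\leq r_i-1$, contrary to the hypothesis.

Thus $\G$ fixes $W$ pointwise and preserves $\ker\pi$.
For $u\in\ker\pi$ we then have $u(A)=\pi(A\cdot u)=0$ for all $A$.
Hence $U=W$ consists of constant functions, and $\fk u=\fk t$.
The radical $\fk r$ of $\h$ satisfies $[\h,\fk r]\subset\fk u=\fk t$, so it is nilpotent and also equals $\fk t$.
The Levi decomposition completes the proof.
\end{proof}

In the situation of Lemma~\ref{lem:reductive}, $\fk L$ is a compact semisimple subalgebra of $[\h,\h]$.
It is therefore fixed pointwise by some Cartan involution of $[\h,\h]$.
Let $\fk k$ be the sum of $\fk t$ and the fixed algebra of this involution.
This is a compact Lie algebra containing $\fk L$.
The following lemma is a direct application of Ozeki's theorem (F1).

\begin{lemma}\label{lem:ideal}
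If $\g$ is not nested and $r_i\leq m_i$ for all $i$, then $\fk L$ is an ideal of $\fk k$. \sq
\end{lemma}

\begin{proof}
Apply (F1) to $\fk k=\fk L\oplus(\fk k\cap\s_I)$.
It exhibits $\fk L$ as the graph of a homomorphism $\alpha\colon\fk b_1\to\fk b_2$ and $\fk k\cap\s_I$ as the graph of a homomorphism $\beta\colon\fk b_2\to\fk b_1$.
The two graphs intersect trivially, so $\beta\alpha$ fixes no nonzero vector.
Since $\fk b_1\cong\g$ is not nested, $\beta\alpha$ maps each simple factor into itself, either by zero or by an automorphism.
By (F2), $\beta\alpha=0$.

The kernel of $\beta$ is an ideal of $\fk k$ contained in $\s_I$.
It is stable under $\td_\star R$, so its elements vanish everywhere.
Thus $\beta$ is injective, $\alpha=0$ and $\fk L=\fk b_1$.
\end{proof}

It remains to exclude noncompact simple ideals of $\h$.
The idea is that the connection forces such an ideal to act on its orbit like a linear group that is transitive on rays.

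\begin{lemma}\label{lem:compact}
If $\g$ is not nested and $r_i\leq m_i$ for all $i$, then $\h=\fk k$. \sq
\end{lemma}

\begin{proof}
Otherwise $\h=\fk l\oplus\fk l'$ is a sum of ideals with $\fk l$ simple and noncompact, and $\fk k=(\fk k\cap\fk l)\oplus(\fk k\cap\fk l')$.
By Lemma~\ref{lem:ideal}, each simple factor of $\fk L$ is an ideal of $\fk k$, and so lies in $\fk l$ or in $\fk l'$.
If all of them were in $\fk l'$, then $\fk l$ would commute with $\fk L$ and lie in the compact algebra $\fk R$.
Hence some simple factor $\fk L_1$ of $\fk L$ is an ideal of $\fk k\cap\fk l$.

\emph{Step 1: algebraic form of the connection.}
Take an Iwasawa decomposition $\fk l=(\fk k\cap\fk l)\oplus\fk a\oplus\fk n$.
By Lemma~\ref{lem:fixed} there is a point $X$ with $\fk a\oplus\fk n\subset\fk q:=\s_X\oplus\fk t$.
Then $\fk n=[\fk a,\fk n]\subset\s_X$.
Write $\bar y=y(X)$ for $y\in\h$.
The algebra $\fk q$ acts on $T_X\G=\h/\s_X$ by $\rho(y)\bar z=\overline{[y,z]}$.
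For $y\in\h$ define the Nomizu operator $N(y)$ on $T_X\G$ by $N(y)\eta=-\nabla_\eta y$, cf.\ \cite[Ch.~X]{KN}.
Then
\begin{align}
N(y)\bar z-N(z)\bar y&=\overline{[y,z]},\label{eq:N1}\\
N(y)&=\rho(y)&&\text{if }y\in\s_X,\label{eq:N2}\\
N([y,z])&=[\rho(y),N(z)]&&\text{if }y\in\fk q.\label{eq:N3}
\end{align}
Here \eqref{eq:N1} says that the torsion vanishes, and it implies \eqref{eq:N2}.
For $y\in\s_X$, \eqref{eq:N3} is the identity $\nabla[y,z]=\mathcal L_y(\nabla z)$ evaluated at $X$.
For $y\in\fk t$ both of its sides are zero.

Let $\cE=\{\bar y\mid y\in\fk l\}$, and note that $\dim\cE\geq\dim\fk L_1\geq3$.
Choose a complement of $\cE$ in $T_X\G$ consisting of values of vector fields in $\fk l'$.
For $y\in\fk l\cap\fk q$, the operator $\rho(y)$ preserves $\cE$ and annihilates the complement.
From now on we restrict $\rho$ and $N$ to elements of $\fk l$ and to vectors in $\cE$, and compose them with the projection onto $\cE$.
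The identities \eqref{eq:N1}--\eqref{eq:N3} remain valid.

\emph{Step 2: the highest root.}
Let $h\in\fk a$ be the coroot of the highest restricted root.
The eigenspaces of $\ad h$ give a grading $\fk l=\fk l_{-2}\oplus\dots\oplus\fk l_2$ in which $\fk l_{\pm2}$ are the highest and lowest restricted root spaces and $\fk l_1\oplus\fk l_2\subset\fk n$.
For each nonzero $f\in\fk l_{-2}$ there is $e\in\fk l_2$ with $[e,f]=h$, cf.\ \cite[Ch.~VI]{Kn}.
Moreover
\begin{equation}\label{eq:l0}
\fk l_0=[\fk l_1,\fk l_{-1}]+[\fk l_2,\fk l_{-2}],
\end{equation}
because the right hand side and the $\fk l_j$ with $j\neq0$ together span a nonzero ideal.
Thus $\cE=\cE_0\oplus\cE_{-1}\oplus\cE_{-2}$, where $\cE_j$ is the image of $\fk l_j$ and is the $j$-eigenspace of $\rho(h)$.
We claim that
\begin{equation}\label{eq:J}
J:=N(h)-\rho(h)=\mathrm{id}_{\cE}.
\end{equation}

By \eqref{eq:N2} and \eqref{eq:N3}, $J$ commutes with $\rho(\fk a\oplus\fk n)$.
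Fix $e$ and $f$ as above and put $P=\rho(e)$ and $\Phi=N(f)$.
By \eqref{eq:N3}, $N(h)=[P,\Phi]$ and $[\rho(h),\Phi]=-2\Phi$.
So $P$ maps $\cE_{-2}$ to $\cE_0$, $\Phi$ maps $\cE_0$ to $\cE_{-2}$, and each vanishes on the other two summands.
Therefore
\[
J=P\Phi\ \text{ on }\cE_0,\qquad J=1\ \text{ on }\cE_{-1},\qquad J=2-\Phi P\ \text{ on }\cE_{-2}.
\]
The relation $JP=PJ$ gives $P\Phi P=P$, so $P\Phi$ and $\Phi P$ are idempotent.
Hence $J$ is diagonalisable, with eigenvalues in $\{0,1\}$ on $\cE_0$ and in $\{1,2\}$ on $\cE_{-2}$.

By \eqref{eq:l0}, $\cE_0=\rho(\fk l_1)\cE_{-1}+\rho(\fk l_2)\cE_{-2}$.
As $J$ commutes with $\rho(\fk n)$, the eigenvalue $0$ does not occur on $\cE_0$, and $J$ is invertible.
In particular $\bar h\neq0$, by \eqref{eq:N2}.
Suppose that $\overline{f'}$ is an eigenvector with eigenvalue $2$, where $f'\in\fk l_{-2}$, and choose $e'\in\fk l_2$ with $[e',f']=h$.
Then $\bar h=\rho(e')\overline{f'}$ is an eigenvector in $\cE_0$ with eigenvalue $2$, which is impossible.
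This proves \eqref{eq:J}.

\emph{Step 3: $N$ is a representation.}
Put $\kappa(y,z)=[N(y),N(z)]-N([y,z])$.
By \eqref{eq:N2} and \eqref{eq:N3}, $\kappa$ vanishes if either argument lies in $\s_X$.
It thus defines a tensor in $(\cE^*)^{\otimes3}\otimes\cE$.
By \eqref{eq:N3} and the Jacobi identity, this tensor is annihilated by $P$ and $\rho(h)$ under the natural action of $\fk{gl}(\cE)$.
The identity of $\cE$ acts on such tensors by $-2$, so \eqref{eq:J} gives
\[
P\cdot\kappa=0,\qquad N(h)\cdot\kappa=-2\kappa .
\]
On the other hand, $[N(h),P]=2P$, $[N(h),\Phi]=-2\Phi$ and $[P,\Phi]=N(h)$.
A finite dimensional $\fk{sl}(2,\R)$-module has no highest weight vector of negative weight.
Hence $\kappa=0$, and $N$ is a representation of $\fk l$ on $\cE$.
By \eqref{eq:N1} and \eqref{eq:J},
\begin{equation}\label{eq:orbit}
N(y)\bar h=N(h)\bar y-\rho(h)\bar y=\bar y\qquad\text{for all }y\in\fk l .
\end{equation}
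In particular, $N(\fk l)\bar h=\cE$, $N(h)\bar h=\bar h$ and $N(\fk n)\bar h=0$.

\emph{Step 4: transitivity on a sphere.}
Decompose $\cE$ into irreducible summands and let $\eta$ be the component of $\bar h$ in one of them.
It is nonzero because $N(\fk l)\bar h=\cE$.
For $0\neq f'\in\fk l_{-2}$ and $e'$ as above, $N(e')N(f')\eta=\eta$, so $N(f')\eta\neq0$.
Each summand therefore contributes at least $\dim\fk l_{-2}$ dimensions to the $(-1)$-eigenspace of $N(h)$.
That eigenspace is $\cE_{-2}$, of dimension at most $\dim\fk l_{-2}$.
Hence $\cE$ is irreducible.

In an irreducible module, the vectors annihilated by $\fk n$ form a single restricted weight space.
Thus $N(\fk a)\bar h=\R\bar h$ and
\[
\cE=N(\fk k\cap\fk l)\bar h+\R\bar h .
\]
The algebra $N(\fk k\cap\fk l)$ generates a compact connected group $\mathbf K$, and we give $\cE$ a $\mathbf K$-invariant inner product.
The orbit $\mathbf K\bar h$ is open and closed in the sphere through $\bar h$, so it is the whole sphere.

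Nonzero left invariant vector fields vanish nowhere.
By \eqref{eq:orbit}, no nonzero element of $\fk L_1$ annihilates $\bar h$.
Since $\mathbf K$ normalises $N(\fk L_1)$ and is transitive on the sphere, $N(y)$ is invertible for every nonzero $y\in\fk L_1$.
This forces $\rank\fk L_1=1$, since on a Cartan subalgebra of dimension at least two every weight, being purely imaginary, has a nontrivial kernel.

So $\fk L_1\cong\fk{su}(2)$, which embeds in every compact simple algebra.
As $\g$ is not nested, $\fk L_1=\fk L$.
Now \eqref{eq:orbit} shows that $N(\fk L)\bar h=T_X\G$ contains $\bar h$.
This is a contradiction, because the operators in $N(\fk L)$ are skew symmetric and $\bar h\neq0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:rigid}
Let $\G$ be a compact connected semisimple Lie group such that $\g$ is not nested and $r_i\leq m_i$ for all $i$.
Then $\aff(\nabla)\subset\fk L+\fk R$ for every invariant connection $\nabla$, and $\G$ is rigid.
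In particular, every compact connected simple Lie group is rigid. \sq
\end{theorem}

\begin{proof}
We may assume that $\nabla$ is maximal.
By Lemmas~\ref{lem:ideal} and \ref{lem:compact}, $\fk L$ is an ideal of the compact algebra $\h$.
A complementary ideal commutes with $\fk L$ and so lies in $\fk R$.
Rigidity follows from Theorem~\ref{th:exact} and Lemma~\ref{lem:GA}.
A simple algebra is not nested and has $r_1=0$.
\end{proof}

\begin{remark}
Applied to the Levi-Civita connection of an invariant metric on a simple group, Theorem~\ref{th:rigid} recovers the theorem of \cite{OT} and the statement of \cite{ZCL} on the identity component.
It also covers invariant connections with torsion, since a flow that preserves a connection preserves its torsion free part. \sq
\end{remark}

On a rigid group the quadratic term cannot even be made arbitrarily small.

\begin{corollary}\label{cor:bound}
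Let $\G$ be rigid, for example simple, and fix a norm on $\g$.
For each vector field $F$ that is not group affine there is a constant $c_F>0$ with the following property.
For every error chart $\vartheta$ there are $\hat X\in\G$ and a unit vector $\ep\in\g$ such that
\[
\lim_{s\to0}\frac{|f^\vartheta_F(s\ep,\hat X)-sA_F(\hat X)\ep|}{s^2}\;\geq\;c_F .
\]
\sq
\end{corollary}

\begin{proof}
The expression $\|Q\|=\frac12\max\{|Q(\hat X)(\ep,\ep)|:\hat X\in\G,\ |\ep|=1\}$ is a norm on symmetric tensor fields.
As $\nabla$ ranges over the invariant connections, $\mathcal L_F\nabla$ ranges over a finite dimensional, hence closed, affine subspace.
By Theorem~\ref{th:exact} and rigidity, this subspace does not contain zero.
Let $c_F$ be its distance from zero, and apply Lemma~\ref{lem:Q} and \eqref{eq:taylor}.
\end{proof}

\section{Non-rigid Groups}\label{sec:nonrigid}

In this section we construct exact systems that are not group affine, with explicit error charts.

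We begin with a pair of attitudes.
Represent the first by a unit quaternion $\pm q\in\mathbb H\cong\R^4$ and the second by $Y\in\SO(3)$, and fix a nonzero $Z\in\fk{so}(3)$.
For inputs $M\in\R^{4\times4}$ and $\Omega\in\fk{so}(3)$ consider
\begin{equation}\label{eq:example}
\dot q=Mq-\mu q,\qquad \dot Y=\mu ZY+Y\Omega,\qquad \mu=\langle q,Mq\rangle .
\end{equation}
These equations are unchanged by $q\mapsto-q$, so they define a kinematic system on $\SO(3)\times\SO(3)$.
The construction adapts the classical flat structure on a Hopf manifold $(\R^4\setminus\{0\})/\mathbb Z$.
The scale that is lost in normalising a solution of $\dot x=Mx$ is recorded as a rotation of $Y$.

\begin{theorem}\label{th:example}
The system \eqref{eq:example} on $\SO(3)\times\SO(3)$ is equivariant and exact.
It is not group affine for any Lie group structure on the smooth manifold $\SO(3)\times\SO(3)$. \sq
\end{theorem}

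\begin{proof}
Right multiplication by a unit quaternion is an orthogonal map $O$ of $\R^4$.
A right translation therefore replaces $(M,\Omega)$ by an input of the form $(OMO^{-1},\Ad_{A^{-1}}\Omega)$, which proves equivariance.

The error near the identity consists of a unit quaternion $q\hat q^{-1}$ near $1$ and of $E_2=Y\hat Y^{-1}$.
Write $E_2=e^{sZ}e^p$ with small $s\in\R$ and $p\in Z^\perp\subset\fk{so}(3)$, and put
\[
\xi=e^sq\hat q^{-1}-1\in\mathbb H .
\]
Then $(\xi,p)$ is a chart centred at the identity.
With $\hat\mu=\langle\hat q,M\hat q\rangle$, equation \eqref{eq:error} gives $\dot E_2=\mu ZE_2-\hat\mu E_2Z$.
In coordinates this reads $\dot s=\mu-\hat\mu$ and $\dot p=\hat\mu[Z,p]$.
It follows that $e^sq$ and $\hat q$ both satisfy the linear equation $\dot x=(M-\hat\mu)x$, and hence so does their difference $\xi\hat q$.
We obtain
\[
\dot\xi=\bigl(M(\xi\hat q)-\xi\,(M\hat q)\bigr)\hat q^{-1},\qquad\dot p=\hat\mu[Z,p],
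\]
which is linear in $(\xi,p)$.

Any Lie group structure on this manifold is compact and connected.
By Lemma~\ref{lem:GA}, its group affine vector fields are Killing fields of a bi-invariant metric, so their linearisations at zeros have purely imaginary spectrum.
Take $\Omega=0$ and let $M$ be the orthogonal projection onto an imaginary axis of $\mathbb H$.
Then $(q,Y)=(1,I)$ is a zero of \eqref{eq:example} at which the linearisation has the eigenvalue $1$.
\end{proof}

\begin{remark}
For the last choice of $M$, the same eigenvalue shows that the $q$-equation on its own is not group affine on $\SO(3)$.
By Corollary~\ref{cor:bound}, its quadratic error term is bounded below in all error charts.
Appending the state $Y$, which does not act back on $q$, allows the linearisation error to be removed at every order. \sq
\end{remark}

Next we show that nesting always destroys rigidity.
The second construction in the proof twists one factor by another, as in Ozeki's analysis of invariant metrics \cite{Oz}.

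\begin{lemma}\label{lem:nested}
If $\g$ is nested, then $\G$ is not rigid. \sq
\end{lemma}

\begin{proof}
The group $\G$ is a finite cover of $\Ad(\G)\times\G/[\G,\G]$, which is a product of simple groups and circles.
An exact vector field outside $\fk L+\fk R$ keeps both properties when it is lifted to a cover or extended by zero to further factors.
We may thus assume that $\G=\G_1\times\G_2$, where each $\G_j$ is simple or a circle and $\g_1$ embeds in $\g_2$.
On such a product, each component of a group affine vector field depends only on its own variable, by Lemma~\ref{lem:GA}.
Neither of the following vector fields has this property.

If both factors are circles, with angles $s$ and $\theta$, take $\dot s=\cos2\theta$ and $\dot\theta=-\sin2\theta$.
The complex error coordinate $\xi=e^{(s-\hat s)+i(\theta-\hat\theta)}-1$ satisfies
\[
\dot\xi=(1+\xi)(e^{-2i\theta}-e^{-2i\hat\theta})=e^{-2i\hat\theta}(\bar\xi-\xi),
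\]
which is real linear in $\xi$.

Otherwise $\G_2$ is simple.
Let $\varphi\colon\g_1\to\g_2$ be an embedding.
There is a nonconstant map $a\colon\G_1\to\g_2$ with $a(e^\Lambda X_1)=\Ad_{\exp\varphi(\Lambda)}a(X_1)$ for all $\Lambda\in\g_1$.
Indeed, if $\G_1$ is simple, take $a(X_1)=\varphi(\Ad_{X_1}\Lambda_0)$ with $\Lambda_0\neq0$.
If $\G_1$ is a circle, let $\varphi$ come from an isomorphism onto a circle subgroup of $\G_2$, and take a nonconstant adjoint orbit of that subgroup.

Consider $\dot X_1=0$, $\dot X_2=a(X_1)X_2$, and write $\hat a=a(\hat X_1)$.
Put $\ep_1=\log E_1$ and $D=e^{-\varphi(\ep_1)}E_2$.
Then \eqref{eq:error} gives $\dot\ep_1=0$ and $\dot D=\hat aD-D\hat a$.
Hence $\ep_2=\log D$ satisfies $\dot\ep_2=[\hat a,\ep_2]$, and the system is exact in the chart $(\ep_1,\ep_2)$.
\end{proof}

Some restriction on the ranks is also needed in Theorem~\ref{th:rigid}.

\begin{lemma}\label{lem:rank}
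Suppose that there is a nontrivial homomorphism $\sigma\colon\G\to\SO(d)$ whose kernel has rank at least $d$.
Then $\G$ is not rigid. \sq
\end{lemma}

\begin{proof}
Write $\g=\g'\oplus\g''$ as a sum of ideals with $\g''=\ker\td\sigma$.
Identify $\R^d$ with an abelian subalgebra $\fk c\subset\g''$, and let $\fk p$ be an $\ad\fk c$-stable complement of $\fk c$ in $\g''$.
Choose $u\in\fk c$ that is not fixed by $\sigma(\G)$, and define
\[
F(X)=(\sigma(X)u)\,X .
\]
For a field in $\fk L+\fk R$, the $\g''$-component of $F(X)X^{-1}$ is constant on $\exp\g'$.
Since $\sigma(\exp\g')=\sigma(\G)$, this fails here, and $F$ is not group affine.

With $\hat u=\sigma(\hat X)u$, equation \eqref{eq:error} reads $\dot E=(\sigma(E)\hat u)E-E\hat u$.
In the coordinates $E=e^ae^ze^p$, where $a\in\g'$, $z\in\fk c$ and $p\in\fk p$, it becomes
\[
\dot a=0,\qquad\dot z=(e^{\td\sigma(a)}-1)\hat u,\qquad\dot p=[\hat u,p].
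\]
Define $\zeta\in\fk c$ by $z=\sum_{j\geq0}\frac{1}{(j+1)!}\td\sigma(a)^j\zeta$.
Then $\dot\zeta=\td\sigma(a)\hat u$, and the system is exact in the chart $(a,\zeta,p)$.
\end{proof}

For example, $\SO(7)\times\mathbf{SU}(5)\times\mathbf{Sp}(3)$ is not rigid although its Lie algebra is not nested, because the last two factors have total rank $7$.

These constructions almost exactly complement Theorem~\ref{th:rigid}.
For a simple factor $\g_i$, let $d_i$ be the least dimension of a nontrivial real representation of $\g_i$, and let $r_i=\rank\g-\rank\g_i$ as before.

\begin{theorem}\label{th:class}
For a nonzero compact Lie algebra $\g$ consider the following statements.
\begin{enumerate}
\item[(a)] Every compact connected Lie group with Lie algebra $\g$ is rigid.
\item[(b)] The algebra $\g$ is not nested, and $r_i<d_i$ for every simple factor $\g_i$.
\end{enumerate}
Then (a) implies (b).
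The converse holds if $\g$ is simple, if $\g$ has no exceptional factor, and for all but finitely many of the remaining algebras. \sq
\end{theorem}

\begin{proof}
Assume (a).
By Lemma~\ref{lem:nested}, $\g$ is not nested, so it is one dimensional or semisimple.
If $r_i\geq d_i$ for some $i$, then Lemma~\ref{lem:rank} applies to the simply connected group, with $\sigma$ a representation of dimension $d_i$ of its $i$-th factor.
This contradicts (a), and (b) follows.

Assume (b).
If $\dim\g=1$, then an invariant connection has a constant Christoffel symbol $\Gamma$, and affine vector fields satisfy $F''+\Gamma F'=0$.
The periodic solutions are constant, so the circle is rigid.
Simple algebras are covered by Theorem~\ref{th:rigid}.

Let $\g$ be semisimple with only classical factors.
By Theorem~\ref{th:rigid} it suffices to show $r_i\leq m_i$ for all $i$.
Since $\g$ is not nested, it has at most one factor from each of the three families $\fk{so}(a)$, $\fk{su}(b)$, $\fk{sp}(c)$ in (F3).
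The embeddings $\fk{su}(b)\subset\fk{so}(2b)$, $\fk{su}(b)\subset\fk{sp}(b)$ and $\fk{sp}(c)\subset\fk{su}(2c)\subset\fk{so}(4c)$ force
\[
a<2b,\qquad c<b<2c,\qquad a<4c,
\]
whenever the factors concerned are present.
We check each family against (F3).
\begin{itemize}
\item For $\g_i=\fk{so}(a)$ we have $r_i\leq d_i-1\leq a-1=m_i$.
\item For $\g_i=\fk{su}(b)$, each of the at most two other factors has rank at most $b-1$, so $r_i\leq2b-2=m_i$.
\item For $\g_i=\fk{sp}(c)$ we have $r_i\leq2(b-1)\leq4c-4=m_i$ if a factor $\fk{su}(b)$ is present, and $r_i\leq2c-1\leq m_i$ otherwise.
\end{itemize}

Finally, if (b) holds and $\g_i$ is an exceptional factor, then $r_i<d_i\leq248$.
Thus $\rank\g\leq255$, which leaves only finitely many algebras.
\end{proof}

\begin{remark}
The algebras left undecided are those that satisfy (b) and have $r_i>m_i$ for some $i$.
When $\g$ is not nested and $r_i\geq d_i$ for some $i$, we have shown that the simply connected group is not rigid, but we make no claim about quotients to which Lemma~\ref{lem:rank} does not apply. \sq
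\end{remark}

\section{Conclusion}

On $\SO(3)$, and on every compact connected simple Lie group, the group affine systems are the only ones for which the uncorrected error dynamics of an EqF posed on the group can be made linear.
Every other system has a quadratic error term that no choice of error coordinates reduces below a positive constant.
On $\SO(3)\times\SO(3)$ the freedom to choose coordinates does enlarge the class of exact systems, beyond what any choice of group law achieves through group affinity.
Apart from finitely many non-simple algebras with an exceptional factor, two algebraic conditions decide whether all compact connected groups with a given Lie algebra are rigid.

\end{document}
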